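\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mcal}{\mathcal}
\newcommand{\mscr}{\mathscr}

\title{Limited Receiver Cooperation at High SNR:\\ The Capacity Region to within 0.174 Bit\\ for Separated Link Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Tse determined the capacity region of the two-user Gaussian interference channel with conferencing decoders to within two bits per user. How much of this gap survives at high SNR? We reduce it to $0.174+o(1)$ bit per user when the four link strengths grow with positive exponents that avoid five explicit hyperplanes. The result is uniform in the conferencing capacities and the channel phases. Under the same assumption, the gap tends to zero in strong interference, for one-directional conferencing, and for the symmetric capacity of symmetric channels. No improvement is claimed for link strengths that are not separated in this sense. A new outer bound is necessary, since that of Wang and Tse exceeds capacity by a full bit on some of these channels. The strategy has two phases: (1) the receivers decode thin Gaussian layers in turn and exchange bin indices, and (2) they resolve the signals near the noise level by a lattice protocol whose overhead can be placed on either link.
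\end{abstract}

\section{Introduction}

The capacity region of the Gaussian interference channel is unknown in general, and much of our understanding comes from approximations. Etkin, Tse, and Wang \cite{ETW} show that a simple Han--Kobayashi scheme \cite{HK} is within one bit of it. Entropy power inequalities lead to tighter outer bounds in \cite{CostaIC,MK,AV}, and Nam \cite{Nam} studies the capacity at high SNR.

When the receivers can confer over rate-limited links, an approximation must also account for the cost of the conference. Wang and Tse \cite{WT} characterize the capacity region of this channel to within two bits per user for all parameters. Related models are the compound multiple access channel of \cite{Simeone} and the one-sided channel of \cite{ZhouYu}, whose asymptotic sum capacity is found there. Ashraphijuo, Aggarwal, and Wang \cite{AAW} extend the constant-gap result to multiple antennas. Farsani and Khandani \cite{FK} tighten the outer bound of \cite{WT} and find the capacity of some channels with one-directional conferencing. We know of no published gap below two bits for the whole region.

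We show that the gap is much smaller when the link strengths are well separated. Let $\Gamma$ measure the separation (Definition \ref{def_sep}) and let $Q$ be the largest link strength. For $\Gamma$ above an absolute constant, Theorem \ref{thm_main} determines the capacity region to within
\begin{align*}
0.174+O\big(\Gamma^{-1/7}\log Q\big)
\end{align*}
bit per user, for all conferencing capacities and phases. In the scaling used for generalized degrees of freedom, the second term vanishes for almost every choice of positive exponents. The theorem does not lower the worst-case gap over all channels, because it gives nothing new when $\Gamma$ is bounded.

Our strategy uses many rounds. In the first phase, the common codewords are split into layers as in \cite{RU}, and the receivers decode them in turn. Passing decoded messages over several rounds is familiar from \cite{WTS}. In the second phase, one receiver helps the other with the interference that is left near the noise level. It either describes that interference, as in \cite{AH}, or receives the other's signal modulo a lattice and answers with a bin index. Modulo-lattice feedback appears for a different purpose in \cite{BS}. One case also uses compute-and-forward \cite{NG}.

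A better strategy alone would not suffice, since the outer bound of \cite{WT} is asymptotically one bit too large on some separated channels (Corollary \ref{cor_sym}). Our outer bound extracts a power split from an arbitrary code by Costa's inequality \cite{Costa}. It then relates the interference left after the conference to the conferencing bits spent on anything other than the desired messages. This step combines dependence balance \cite{HW} with a two-sided form of Courtade's strong entropy power inequality \cite{Courtade}. We use that form as a tool and claim no priority for it. A proof by the rotation method of \cite{GN,Courtade} is included.

Section \ref{sec_model} gives the model and Section \ref{sec_mot} motivates the strategy, which is described in Section \ref{sec_str}. Section \ref{sec_main} contains the outer bound and the main theorem. Section \ref{sec_sym} treats the high-SNR limit and the symmetric channel.

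\section{Problem Formulation}\label{sec_model}

\subsection{Channel Model}
Throughout, $(i,j)$ is $(1,2)$ or $(2,1)$. Receiver $i$ observes
\begin{align*}
y_i=h_{ii}x_i+h_{ij}x_j+z_i .
\end{align*}
The noises are independent $\mcal{CN}(0,1)$, i.i.d. in time, and each input has average power at most one. The signal-to-noise and interference-to-noise ratios are $\sS_i=|h_{ii}|^2$ and $\sI_i=|h_{ij}|^2$. We put $\sK_i=\sS_i/\sI_j$. A noiseless link of capacity $\C_{ij}$ leads from receiver $i$ to receiver $j$.

\subsection{Strategies, Rates, and Capacity Region}
The messages are independent and uniform, and each transmitter maps its message to a codeword of length $N$. Each conferencing symbol is a function of the past observations of its sender, including the symbols it has received. The sequence sent from $i$ to $j$ takes at most $2^{N\C_{ij}}$ values. Receiver $i$ decodes message $i$. The capacity region $\mscr{C}$ is the closure of the set of rate pairs achievable with vanishing average error probability.

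\subsection{Notations}
\begin{definition}[Separation]\label{def_sep}
Let $\langle a\rangle=\max\{a,1/a\}$, $Q=\max\{\sS_1,\sS_2,\sI_1,\sI_2\}$, and
\begin{align*}
\Gamma=\min\big\{\sS_1,\sS_2,\sI_1,\sI_2,\langle\sK_1\rangle,\langle\sK_2\rangle,\langle\sK_1/\sI_1\rangle,\langle\sK_2/\sI_2\rangle,\langle\sK_1\sK_2\rangle\big\}.
\end{align*}
\end{definition}

\begin{itemize}
\item We assume throughout that $\Gamma\ge\Gamma_0$, a sufficiently large absolute constant. We put $\eps=\Gamma^{-1/7}$ and $M=\eps^{-2}$. All constants in $O(\cdot)$ are absolute.
\item User $i$ is \emph{split} if $\sK_i>1$. Interference is weak, mixed, or strong according as two, one, or no users are split.
\item Logarithms are to base 2, $(a)^+=\max\{a,0\}$, and $\oplus$ is the Minkowski sum. A rate is never lowered below zero.
\end{itemize}

\section{Motivation of Strategies}\label{sec_mot}

This section is informal, and the proofs do not depend on it.

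Forwarding a quantized signal spends part of the link on noise and private signals. Forwarding bin indices of decoded messages does not. If $\sK_1\sK_2$ is far from one, then at any time some receiver hears the undecoded part of one user well above that of the other. It can decode a layer of that user and pass it on, after which the other receiver can do the same. The common messages are thus exchanged at almost no loss.

The private interference near the noise level remains. Suppose that a \emph{decoder} sees $u+s+z$, where $u$ is a codeword, $z$ has variance one, and $s$ has variance $\sigma$ and is known to a \emph{helper}. Lowering the effective noise from $1+\sigma$ to $1/t$ gains $\log((1+\sigma)t)$ bits. It costs that many bits on the link from the helper, plus an overhead. There are two ways to do it.
\begin{enumerate}
\item The helper describes $s$. The overhead is $\log\frac{\sigma}{(1+\sigma)(1-t)}$, on the same link.
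\item The decoder describes its signal modulo the code lattice, and the helper decodes. The overhead is $\log\frac1{1-t}$, on the opposite link.
\end{enumerate}
Our outer bound charges the first overhead but allows it on either link. The difference between the two overheads is the only source of the constant $0.174$.

\section{A Multi-Round Strategy}\label{sec_str}

\subsection{Transmission Scheme}
Transmitter $i$ sends $x_i=x_{ic}+x_{ip}+x_{if}$, where the last two parts may be absent and $x_{ic}$ takes all the remaining power. The parts $x_{ic}$ and $x_{ip}$ use Gaussian random codes of rates $r_{ic}$ and $r_{ip}$, and $x_{ic}$ is itself a sum of layers. The \emph{floor signal} $x_{if}$ is decoded last. Over the code ensemble, all parts are independent Gaussian sequences with independent symbols.

\subsection{Cooperative Protocol}
In the \emph{layer phase}, receiver $k$ decodes a target set $\mcal{T}_k$ with $\{1c,2c\}\subseteq\mcal{T}_k\subseteq\{1c,2c,1p,2p\}$. It treats everything else as noise, of total power $N_k$. If the power of a floor signal varies in time, the receiver adds artificial noise up to the maximum. For $U\subseteq\mcal{T}_k$, let $r(U)$ be the total rate, let $P_k(U)$ be the total received power, and put
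\begin{align*}
J_k(U)=\log\big(1+P_k(U)/N_k\big).
\end{align*}
The layers of $x_{ic}$ are first decoded at receiver $\pi(i)$, where $\pi(i)=i$ if $\sK_1\sK_2>1$ and $\pi(i)=j$ otherwise. In the \emph{floor phase}, the receivers time-share the two protocols of Section \ref{sec_mot}.

The number of rounds does not depend on the block length. We can therefore run round $m$ for block $b$ during block $b+m$, which respects causality at a vanishing cost in rate. Each step is analyzed over the ensemble, with the true values supplied in place of earlier decisions. The union bound and the usual selection argument then give a deterministic code that meets the power constraints. We write $\mscr{R}$ for the closure of the set of rates obtained.

\subsection{Achievable Rates}
\begin{theorem}[Layer phase]\label{thm_layer}
Reserve a rate $L_k\ge0$ on the link into receiver $k$. Suppose that the following hold up to $O(\eps)$.
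\begin{itemize}
\item[(H1)] $r_{ic}\le I(x_{ic};y_{\pi(i)}|x_{jc})$ for $i=1,2$.
\item[(H2)] Each $x_{ip}$ in use belongs to some $\mcal{T}_k$ such that $r(U)\le J_k(U)$ for all $U\subseteq\mcal{T}_k\setminus\{1c,2c\}$.
\item[(H3)] $r(U)\le J_k(U)+L_k$ for all $U\subseteq\mcal{T}_k$ and $k=1,2$.
\end{itemize}
Then, after the rates are lowered by $O(\eps\log Q)$, each receiver can decode its target set.
\end{theorem}
\begin{proof}
See Appendix \ref{app_layer}.
\end{proof}

\begin{remark}[Redundant sets]\label{rm_red}
Some sets can be skipped in (H3).
(a) If $ip\in\mcal{T}_k$ and $x_{ip},x_{if}$ have power $O(\eps)$, adding $ip$ to a set that contains $ic$ changes $J_k$ by $O(\eps)$. This is always the case below, so we skip such sets without comment.
(b) If $r(U_0)=J_k(U_0)+O(\eps)$, the condition for $U\cup U_0$ implies that for a disjoint set $U$, because $J_k$ is subadditive.
\end{remark}

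\begin{theorem}[Floor phase]\label{thm_floor}
A decoder observes $u+s+z$ and a helper knows $s$. The codeword $u$ is i.i.d. $\mcal{CN}(0,M)$ over its ensemble. The sequences $s,z$ are i.i.d. Gaussian and independent of each other, with variances at most $\sigma n_0$ and $n_0$, where $\sigma>0$ and $(1+\sigma)n_0<M$. They may depend linearly on $u$ but are otherwise independent of its code. Let $\alpha,\beta\ge0$ and
\begin{align}\label{eq_f}
0\le f\le\log\big(1+\sigma-\sigma2^{-\alpha-\beta}\big).
\end{align}
Allow rate $f+\alpha$ from the helper to the decoder and rate $\beta$ in the opposite direction. Then for some $\ell\in[0,0.174]$, the codeword can carry any rate below
\begin{align*}
\log\frac{M}{(1+\sigma)n_0}+f-\ell .
\end{align*}
If $f\beta=0$, then $\ell$ can be made arbitrarily small.

The code has finitely many time segments, each with a parameter $t\in[\frac1{1+\sigma},1)$, and $\log((1+\sigma)t)$ has time average $f-\ell$. On a segment, $u$ carries any rate below $\log(Mt/n_0)$ and lies in a known coset of a lattice that is decodable in Gaussian noise of variance $n_0/t$. The lattice does not depend on $M$.
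\end{theorem}
\begin{proof}
See Appendix \ref{app_floor}.
\end{proof}

\section{Characterization of the Capacity Region for Separated Link Strengths}\label{sec_main}

\subsection{Outer Bounds}
The outer bound has three parameters for each receiver. They are the private interference level $\sigma_i$ and two overheads $\alpha_i,\beta_i\ge0$. If user $j$ is split, then $\sigma_i\in[\eps,1/\eps]$. Otherwise $\sigma_i=\alpha_i=\beta_i=0$. Put
\begin{align*}
p_j=\frac{\sigma_i}{\sI_i},\qquad E_i=\C_{ji}-\alpha_i-\beta_j,\qquad t_i=1-\frac{\sigma_i}{1+\sigma_i}2^{-\alpha_i-\beta_i}.
\end{align*}

\begin{definition}
The region $\mscr{D}$ consists of the pairs $R_i=R_{ic}+R_{ip}$, with nonnegative parts, that satisfy the following for some parameters with $E_1,E_2\ge0$. For $i=1,2$ and $k,l\in\{0,1\}$, with $p^0=1$,
\begin{align}
R_{jc}&\le\log\frac{1+\sI_i}{1+\sigma_i},\label{D1}\\
R_{ip}+(1-k)R_{ic}+(1-l)R_{jc}&\le\log\frac{1+\sS_ip_i^k+\sI_ip_j^l}{1+\sigma_i}+E_i,\label{D2}\\
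R_{ip}&\le\log(1+\sS_ip_it_i).\label{D3}
\end{align}
If user $j$ is split and user $i$ is not, then also
\begin{align}
R_i+R_{jp}\le\log\big(t_i\max\{\sS_1\sS_2p_j,\ \sI_j(1+\sigma_i)\}\big).\label{D4}
\end{align}
\end{definition}

An unsplit user has $R_{ip}=0$. For a split user, $\sS_ip_i=\sigma_j\sK_i\ge\eps^{-6}$, and \eqref{D1} gives $R_{ic}\le\log(1/p_i)$.

\begin{lemma}\label{lem_outer}
$\mscr{C}\subseteq\mscr{D}\oplus[0,O(\eps)]^2$.
\end{lemma}
\begin{proof}
The details are in Appendix \ref{app_outer}. Bound \eqref{D2} counts the useful bits that enter receiver $i$. Bounds \eqref{D3} and \eqref{D4} hold because the conference cannot increase the dependence between the two received signals, while it leaves about $\log(1/t_i)$ bits of that dependence or more.
\end{proof}

\subsection{Capacity Region to within 0.174 Bit}
\begin{theorem}[Gap for separated link strengths]\label{thm_main}
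There are absolute constants $\Gamma_0,\kappa$ with the following property. For every channel with $\Gamma\ge\Gamma_0$ and all $\C_{12},\C_{21}\ge0$,
\begin{align*}
\mscr{R}\subseteq\mscr{C}\subseteq\mscr{D}\oplus[0,\kappa\Gamma^{-1/7}]^2\subseteq\mscr{R}\oplus\big[0,\ 0.174+\kappa\Gamma^{-1/7}\log Q\big]^2 .
\end{align*}
The term $0.174$ can be omitted if interference is strong or if $\C_{12}\C_{21}=0$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem_outer} with Lemmas \ref{lem_weak}, \ref{lem_mixed}, and \ref{lem_strong} below.
\end{proof}

\subsection{Weak Interference}
\begin{lemma}\label{lem_weak}
In weak interference, $\mscr{D}\subseteq\mscr{R}\oplus[0,0.174+O(\eps\log Q)]^2$. The term $0.174$ can be omitted if $\C_{12}\C_{21}=0$, and at points of $\mscr{D}$ with $\beta_1=\beta_2=0$.
\end{lemma}
\begin{proof}
Fix a point of $\mscr{D}$. Give $x_{ic}$ power $1-p_i$ and rate $R_{ic}$, and let $\mcal{T}_i=\{1c,2c,ip\}$. Condition (H1) holds because $R_{ic}\le\log(1/p_i)$ and $1+\sigma_i\le\eps\sS_ip_i$. Put
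\begin{align*}
f_i=\Big(R_{ip}-\log\Big(1+\frac{\sS_ip_i}{1+\sigma_i}\Big)\Big)^+,\qquad L_i=E_i-f_i.
\end{align*}
Then $L_i\ge0$ by \eqref{D2}. By \eqref{D3}, $f_i\le\log((1+\sigma_i)t_i)$, which is \eqref{eq_f}.

If $f_i=0$, give $x_{ip}$ power $p_i$ and rate $R_{ip}$. Then (H2) holds at receiver $i$, and (H3) is \eqref{D1} and \eqref{D2}.

If $f_i>0$, give $x_{if}$ power $M/\sS_i$. Give $x_{ip}$ the rest of $p_i$ and the rate
\begin{align*}
r_{ip}=R_{ip}-\log\frac M{1+\sigma_i}-f_i=\log\frac{1+\sigma_i+\sS_ip_i}{M}.
\end{align*}
Now $N_i=M(1+O(\eps))$, so $r_{ip}=J_i(\{ip\})+O(\eps)$. This gives (H2). For sets containing $ip$, (H3) is \eqref{D2}, and Remark \ref{rm_red}(b) covers the other sets.

After the layer phase, receiver $i$ holds $u+s+z$ with
\begin{align*}
u=h_{ii}x_{if},\qquad s=h_{ij}x_{jp},\qquad z=h_{ij}x_{jf}+z_i,
\end{align*}
and receiver $j$ knows $s$. Apply Theorem \ref{thm_floor} with $(\sigma_i,f_i,\alpha_i,\beta_i)$ and $n_0=1+M/\sK_j=1+O(\eps)$. It delivers the rest of $R_{ip}$ up to $\ell+O(\eps)$.

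The link into receiver $i$ carries at most $L_i+f_i+\alpha_i+\beta_j=\C_{ji}$. Finally, $f_i\le\C_{ji}$ and $\beta_i\le\C_{ij}$, so $f_i\beta_i=0$ in the stated special cases.
\end{proof}

\subsection{Mixed Interference}
\begin{lemma}\label{lem_mixed}
In mixed interference, $\mscr{D}\subseteq\mscr{R}\oplus[0,0.174+O(\eps\log Q)]^2$. The term $0.174$ can be omitted if $\C_{12}\C_{21}=0$.
\end{lemma}
\begin{proof}
Let user 2 be the split user, and write $\sigma=\sigma_1$. Then $E_1=\C_{21}-\alpha_1$, $E_2=\C_{12}-\beta_1$, and $R_1\le\log(1+\sI_2)$. In every case, $x_{2c}$ has power $1-p_2$ and rate $R_{2c}$.

{\flushleft(1) \emph{$\sK_1\sK_2>1$ and $R_1+R_{2p}\le\log(\sS_1\sS_2p_2/M)$.}}

No floor signal is used. Give $x_{2p}$ power $p_2$ and rate $R_{2p}$. Give $x_{1p}$ power $M/\sS_1$ and rate $(R_1-\log(\sS_1/M))^+$, and put the rest of $R_1$ on $x_{1c}$. Let $\mcal{T}_1=\{1c,2c,1p\}$, let $\mcal{T}_2$ contain all four parts, and let $L_i=E_i$.

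Condition (H1) holds because $1+\sigma=O(\eps M)$ and $M/\sK_1\le\eps\sS_2p_2$. Condition (H2) holds at receiver 2, by $R_1\le\log(1+\sI_2)$, \eqref{D3}, and the case assumption.

For (H3), consider a set that contains $1p$ but not $1c$. If $r_{1p}=0$, removing $1p$ does not lower $r-J_k$. If $r_{1p}>0$, then $r_{1c}=\log(\sS_1/M)$, and adding $1c$ does not lower $r-J_k$. The sets containing both parts of user 1, or neither, are covered by \eqref{D1} and \eqref{D2}.

{\flushleft(2) \emph{$\sK_1\sK_2>1$ and $R_1+R_{2p}>\log(\sS_1\sS_2p_2/M)$.}}

Put $M'=M/\eps$ and
\begin{align*}
\Delta&=\Big(R_1-\log\Big(1+\frac{\sS_1}{1+\sigma}\Big)\Big)^+,\\
f&=\min\Big\{\Delta,\Big(R_1+R_{2p}-\log\frac{\sS_1\sS_2p_2}{1+\sigma}\Big)^+\Big\},\qquad\tau=\frac{2^f}{1+\sigma}.
\end{align*}
Then $\Delta\le E_1$ by \eqref{D2}, and \eqref{D4} gives \eqref{eq_f}.

\emph{Floor phase.} Use the code of Theorem \ref{thm_floor} for $(\sigma,f,\alpha_1,\beta_1)$. On a segment with parameter $t$, let
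\begin{align*}
h_{11}x_{1f}=u+w_1,\qquad h_{22}x_{2f}=(h_{21}/h_{11})(u'+w_2).
\end{align*}
Here $u'$ comes from an independent code of power $M'$ on the same lattice, and $w_1,w_2$ are Gaussian codewords of total power $1/t-\sK_1$. The signal $x_{2f}$ reaches receiver 1 with power $O(M'/\Gamma)$, so we can take $n_0=1+O(\eps)$.

After the layer phase and scaling, receiver 2 holds $u+u'+w_1+w_2$ in noise of variance $\sK_1$. It decodes $u+u'$, and then $w_1,w_2$ successively. Their sum rate is $\log\frac1{t\sK_1}$, with time average $\log\frac1{\tau\sK_1}+\ell$, and the power split divides it at will. Since $R_1\le\log(1+\sI_2)$, we have $\Delta-f\le\log\frac1{\tau\sK_1}+O(\eps)$. We can thus give $w_1$ an average rate that is at most $\Delta-f$ and within $O(\eps)$ of it.

Receiver 2 forwards the message of $w_1$. It then helps receiver 1 decode $u$, with $s=h_{12}x_{2p}$. Receiver 1 returns the message of $u$, which reveals $u'$. Up to $O(\eps)$, the two floor signals carry the rates
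\begin{align*}
\log\frac M{1+\sigma}+\Delta-\ell\qquad\text{and}\qquad\log\frac{M'}{\sK_1}-\Delta+f.
\end{align*}
The links have $L_1=E_1-\Delta$ and $L_2=E_2-\log(M\tau)$ left. By \eqref{D2} and the case assumption,
\begin{align*}
E_2\ge\log\frac{\sS_1\sS_2p_2}{M(1+\sI_2+\sS_2p_2)}\ge\log\frac{\eps\Gamma}{3M},
\end{align*}
so $L_2\ge\log(1/\eps)$.

\emph{Layer phase.} Let $\mcal{T}_1=\{1c,2c\}$ and $\mcal{T}_2=\{1c,2c,2p\}$. Give $x_{2p}$ the rest of the power $p_2$, and put
\begin{align*}
r_{1c}=R_1-\Delta-\log\frac M{1+\sigma},\qquad r_{2p}=R_{2p}+\Delta-f-\log\frac{M'}{\sK_1}.
\end{align*}
The definitions of $\Delta$ and $f$, together with \eqref{D3} and the case assumption, give
\begin{align*}
0\le\log\frac{\sS_1}{2M^2}&\le r_{1c}\le\log\frac{\sS_1}M+O(\eps),\\
0\le\log\frac{\sS_2p_2\sK_1}{2MM'}&\le r_{2p}\le\log\frac{\sS_2p_2\sK_1}{M'}+O(\eps).
\end{align*}
Up to factors $1+O(\eps)$, $N_1=M$ and $N_2=M'/\sK_1$. Hence (H1) holds as in case (1), and (H2) holds at receiver 2. It remains to check (H3).

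At receiver 1, the set $\{1c\}$ is covered by the bound on $r_{1c}$, and $\{1c,2c\}$ by \eqref{D2}. Adding $1c$ to $\{2c\}$ raises $J_1$ by at most $\log(1+2\sS_1/\sI_1)\le r_{1c}$, which covers $\{2c\}$.

At receiver 2, the sets $\{2p\}$ and $\{2c,2p\}$ are covered by the bounds on $r_{2p}$ and $R_{2c}$. Sets containing both $1c$ and $2p$ are covered by \eqref{D2}, since
\begin{align*}
r_{1c}+r_{2p}=R_1+R_{2p}-\log(M\tau)-\log(M'/\sK_1).
\end{align*}
Finally, $r_{1c}-J_2(\{1c\})\le\log(M'/M)+O(\eps)\le L_2+O(\eps)$.

{\flushleft(3) \emph{$\sK_1\sK_2<1$.}}

Here the second term of the maximum in \eqref{D4} is the larger one. We first arrange that $R_{2p}=\log(1+\sigma\sK_2)$, now allowing $\sigma<\eps$. Lower $\sigma$ continuously, and move rate from $R_{2p}$ to $R_{2c}$ so that $R_{2c}+\log(1+\sigma)$ is constant. Until equality is reached, \eqref{D1}--\eqref{D4} stay valid, because $t_1$ increases and $\sK_2\le\sI_2$. If $R_{2p}$ reaches zero first, set $\sigma=0$. This preserves \eqref{D1} and \eqref{D2} and makes $f$ below zero. In either event,
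\begin{align*}
f=\big(R_1+R_{2p}-\log(1+\sI_2+\sigma\sK_2)\big)^+
\end{align*}
satisfies $f\le E_2$ and $f\le\log((1+\sigma)t_1)$.

If $f=0$ or $\sigma<\eps$, then $f=O(\eps)$. Send $x_1=x_{1c}$, and give $x_{2p}$ power $p_2$ and rate $R_{2p}$. Let $\mcal{T}_1=\{1c,2c\}$, $\mcal{T}_2=\{1c,2c,2p\}$, and $L_i=E_i$. Then (H1) follows from $f=O(\eps)$ and \eqref{D1}, (H2) holds with equality, and (H3) is \eqref{D1} and \eqref{D2}.

Otherwise, let $x_{2f}$ be a Gaussian codeword of power $p_2$ and rate $R_{2p}$, and let $h_{21}x_{1f}=(h_{22}/h_{12})u$. Both target sets are $\{1c,2c\}$. Put $R_u=\log(M/\sigma)+f$ and
\begin{align*}
r_{1c}=R_1-R_u=\log\frac{\sI_2}{M\sK_2}+O(\eps),\qquad L_1=E_1-R_u,\qquad L_2=E_2-f.
\end{align*}
By \eqref{D2}, $L_1\ge r_{1c}-\log(1+\sS_1)$, which is nonnegative since $\sI_2/\sK_2\ge\Gamma\sS_1$. Up to factors $1+O(\eps)$, $N_1=1+\sigma$ and $N_2=M\sK_2$. Thus (H1) follows from the value of $r_{1c}$ and \eqref{D1}. Condition (H3) at receiver 1 is \eqref{D1} and \eqref{D2}. At receiver 2 we have $r_{1c}=J_2(\{1c\})+O(\eps)$. The set $\{1c,2c\}$ is covered by \eqref{D2}, and $\{2c\}$ by Remark \ref{rm_red}(b).

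After the layer phase, receiver 1 holds $y_1'=h_{12}x_{2f}+h_{11}x_{1f}+z_1$, whose middle term has power $M\sK_1\sK_2\le\eps^5$. Receiver 2 holds a multiple of $u+v$, where $v=h_{12}x_{2f}+(h_{12}/h_{22})z_2$. Put $s=\E[v|y_1']$ and $z=v-s$. These are independent, with variances at most $\sigma n_0$ and $n_0$ for
\begin{align*}
n_0=\frac{\sigma(1+\eps^5)}{1+\sigma}+\frac1{\sK_2}=\frac{\sigma}{1+\sigma}(1+O(\eps)).
\end{align*}
Apply Theorem \ref{thm_floor} with receiver 2 as the decoder and $(\alpha,\beta)=(\beta_1,\alpha_1)$. It delivers $u$ at rate $R_u-\ell-O(\eps)$. Receiver 2 removes $u$, decodes $x_{2f}$, and forwards the message of $u$. The links carry at most $L_2+f+\beta_1=\C_{12}$ and $L_1+\alpha_1+R_u=\C_{21}$.

In cases (2) and (3), the numbers $f$ and $\beta$ of Theorem \ref{thm_floor} are bounded by the capacities of opposite links. Hence $f\beta=0$ if $\C_{12}\C_{21}=0$.
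\end{proof}

\subsection{Strong Interference}
\begin{lemma}\label{lem_strong}
In strong interference, $\mscr{D}\subseteq\mscr{R}\oplus[0,O(\eps\log Q)]^2$.
\end{lemma}
\begin{proof}
Send $x_i=x_{ic}$ and take $L_i=\C_{ji}$. Since $\pi(i)=j$, (H1) is \eqref{D1}. Condition (H3) is \eqref{D1} and \eqref{D2}.
\end{proof}

\section{High-SNR Characterization}\label{sec_sym}

\begin{corollary}[Almost all exponents]\label{cor_exp}
Let $\sS_i=\rho^{a_i}$ and $\sI_i=\rho^{b_i}$, with positive exponents such that
\begin{align*}
a_1\ne b_2,\quad a_2\ne b_1,\quad a_1\ne b_1+b_2,\quad a_2\ne b_1+b_2,\quad a_1+a_2\ne b_1+b_2.
\end{align*}
As $\rho\to\infty$, the gap in Theorem \ref{thm_main} is $0.174+o(1)$, uniformly in the conferencing capacities and phases. It is $o(1)$ in strong interference or if $\C_{12}\C_{21}=0$.
\end{corollary}
\begin{proof}
$\Gamma$ is a positive power of $\rho$, and $\log Q$ is proportional to $\log\rho$.
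\end{proof}

Now let $\sS_i=\sS$, $\sI_i=\sI=\sS^\theta$, $\sK=\sS/\sI$, and $\C_{ij}=\C$. Put $C_{\rm sym}=\max\{R:(R,R)\in\mscr{C}\}$.

\begin{corollary}[Symmetric capacity]\label{cor_sym}
Fix $\theta>0$ with $\theta\notin\{1/2,1\}$, and let $\sS\to\infty$.
\begin{itemize}
\item[(a)] Uniformly in $\C$, $C_{\rm sym}$ is within $o(1)$ of the largest $R$ such that $(R,R)\in\mscr{D}$ with $\sigma_1=\sigma_2$, $\alpha_1=\alpha_2$, and $\beta_1=\beta_2=0$.
\item[(b)] If $2/3<\theta<1$ and $0\le\C\le\log\sI-2$, then
\begin{align}\label{eq_sym}
C_{\rm sym}=\log\sS-\tfrac12\log\sI+\tfrac12\C-1+o(1).
\end{align}
\end{itemize}
\end{corollary}
\begin{proof}
(a) Phase rotations of the inputs and outputs give $h_{11}=h_{22}$ and $h_{12}=h_{21}$. Concatenate any code with its mirror image. For the resulting code, the parameters defined in Appendix \ref{app_outer} are the same for both users. Replacing $(\alpha_i,\beta_i)$ by $(\alpha_i+\beta_i,0)$ then changes neither $E_i$ nor $t_i$. This proves the converse, and Lemmas \ref{lem_weak} and \ref{lem_strong} give achievability.

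(b) Add \eqref{D3} and the case $k=l=0$ of \eqref{D2} over both users:
\begin{align*}
2(R_1+R_2)\le2\log(\sS\sK)+2\C+\sum_{i=1}^2\log\big(t_i(1-t_i)\big)+o(1).
\end{align*}
The sum is at most $-4$, which gives the upper bound. For achievability, take $\sigma_i=1$, $\alpha_i=\beta_i=0$, $R_{ip}=\log(\sK/2)$, and $R_{ic}=(\log\sI+\C)/2$. These satisfy \eqref{D1}--\eqref{D3}, because $\C\le\log\sI-2$ and $\sK^2\le\sI$. Now apply Lemma \ref{lem_weak}.
\end{proof}

In the range of part (b), the outer bound of \cite[Sec.~V]{WT} allows the symmetric rate $\log\sS-\frac12\log\sI+\frac12\C+o(1)$. This is one bit above \eqref{eq_sym}. No strategy can therefore attain a uniform gap below one bit to that bound, even on separated channels. We do not know whether the constant $0.174$ can be removed in general.

\appendices

\section{Proof of Theorem \ref{thm_layer}}\label{app_layer}

Lower the four rates by $O(\eps)$ so that (H1)--(H3) hold exactly. A part of rate zero is known to both receivers and needs no decoding.

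\subsection{Description of the Layers}
Let $P_i$ be the undecoded power of $x_{ic}$, with initial value $P_i^0$, and put $\nu_i=P_i^0/(2^{r_{ic}}-1)$. A layer that lowers $P_i$ from $P$ to $P'$ has an independent Gaussian codebook of power $P-P'$ and nominal rate $\log\frac{P+\nu_i}{P'+\nu_i}$. The nominal rates add up to $r_{ic}$. If $r_{ic}=0$, we take $\nu_i=\infty$ and use one layer.

Let $g_i$ and $g_i'$ be the power gains of users $i$ and $j$ at receiver $\pi(i)$. Then $g_1g_2\ge\Gamma g_1'g_2'$. By (H1), the power at that receiver of everything except $x_{1c},x_{2c}$ is at most $g_i\nu_i$. In particular, $\nu_i\ge1/Q$. For $i=1,2,1,2,\ldots$, define the next layer by
\begin{align*}
P_i\leftarrow\min\Big\{P_i,\Big(\frac{g_i'P_j}{\eps g_i}-\nu_i\Big)^+\Big\}.
\end{align*}
After the first cycle, each cycle replaces $P_1$ by at most $(P_1/2-1/Q)^+$. Both powers thus reach zero after $O(\log Q)$ layers.

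Once all earlier layers are removed, a nonempty layer faces noise and interference of power at most $(1+\eps)g_i(P'+\nu_i)$ at receiver $\pi(i)$. It is decodable there if its rate is $2\eps$ below the nominal one. We lower all layer rates and $r_{1p},r_{2p}$ by $2\eps$, at a total cost of $O(\eps\log Q)$. The parts $x_{ip}$ are decoded last, by (H2).

\subsection{Analysis of the Link Rates}
For a set $\mcal{S}$ of target layers at receiver $k$, put
\begin{align*}
D(\mcal{S})=\max_{U\subseteq\mcal{S}}\big[r(U)-J_k(U)\big]\ge0,
\end{align*}
using nominal rates. A set of layers of $x_{ic}$ with total power $P$ has rate at most $\log(1+P/\nu_i)$. Indeed, deleting the other layers only increases each nominal rate, and the sum then telescopes. The function $\log(1+P/\nu_i)-\log(A+BP)$ is monotone in $P$. Hence, when $\mcal{S}$ contains all target layers, a maximizing set takes all or none of each $x_{ic}$. By (H3), $D(\mcal{S})\le L_k$ initially.

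Let $\mcal{S}$ be the set of target layers still outstanding at receiver $k$, and suppose that the other receiver has just decoded $m\in\mcal{S}$. It sends a random bin index of $m$ at rate $D(\mcal{S})-D(\mcal{S}\setminus m)$. Let $U^*$ attain $D(\mcal{S}\setminus m)$. Receiver $k$ treats $U^*$ as noise and decodes $\mcal{S}\setminus U^*$ jointly. For a set $U$ of wrong layers, the excess of rate over mutual information is
\begin{align*}
r(U)-\big[J_k(U\cup U^*)-J_k(U^*)\big]=r(U\cup U^*)-J_k(U\cup U^*)-D(\mcal{S}\setminus m).
\end{align*}
This is at most zero if $m\notin U$, and at most the bin rate if $m\in U$. The rate reduction makes both inequalities strict, so the multiple access union bound shows that $m$ is decoded. Since $D$ is monotone, the bin rates add up to at most $L_k$.

\section{Proof of Theorem \ref{thm_floor}}\label{app_floor}

Scale so that $n_0=1$, and put $b=\sigma/(1+\sigma)$. Consider a segment of length $N$ with $t\in[1-b,1)$, and let $\eta>0$ be small. Statements about random quantities hold with probability tending to one.

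\subsection{The Code}
By Siegel's mean value theorem \cite{Siegel}, there is a random lattice $\Lambda\subset\mathbb{C}^N$ of any given covolume $V$ such that the expected number of its nonzero points in a measurable set $B$ is $\mathrm{vol}(B)/V$. Take $V=(2^\eta\pi e/t)^N$. A ball of squared radius $Nv$ has volume at most $(\pi ev)^N$. Hence, for noise independent of $\Lambda$:
\begin{itemize}
\item[(i)] if its empirical power is at most $1/t+o(1)$, lattice decoding is correct;
\item[(ii)] if its empirical power is at most $1+\sigma+o(1)$, a ball around the observation gives a list of at most $2^{N\eta}((1+\sigma)t)^N$ lattice points that contains the true one.
\end{itemize}

We use dithered Gaussian shaping \cite{CDL}. Draw a vector from the i.i.d. $\mcal{CN}(0,M)$ density $p$ and reveal its coset modulo $\Lambda$. Draw the codewords independently from the conditional law of $p$ given this coset. The transmitted $u$ then has density $p$ and is independent of $\Lambda$.

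The coset has density $p_\Lambda(u)=\sum_{\lambda\in\Lambda}p(u+\lambda)$ on a cell of volume $V$, so $p_\Lambda(u)\ge2^{-N\eta}/V$. Also $p(u)\le2^{N\eta}(\pi eM)^{-N}$. The conditional probability $p(u)/p_\Lambda(u)$ is therefore at most $2^{3N\eta}(Mt)^{-N}$. At rate $\log(Mt)-4\eta$, no other message has the codeword $u$, and it suffices to recover $u$.

\subsection{The Two Protocols}
Call $\log((1+\sigma)t)$ the \emph{gain}. Link rates below are stated up to $O(\eta)$.

\emph{Forward protocol.} The helper describes $s$ at distortion $1/t-1$, and the decoder subtracts the description and applies (i). The forward rate is $\log\frac{\sigma t}{1-t}$, which is the gain plus $\log\frac b{1-t}$. At $t=1-b$ nothing is sent, and we call this the silent protocol.

\emph{Backward protocol.} Put $\delta=1/t-1$ and $y=u+s+z$. Let $q$ be the i.i.d. $\mcal{CN}(0,\delta)$ density, and let $G$ be the part of the Voronoi cell on which $q\le q_0:=2^{N\eta}(\pi e\delta)^{-N}$. By (i), $q(G)\to1$ in probability.

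We use rejection sampling as in \cite{HJMR}. The receivers share $2^{3N\eta}(1-t)^{-N}$ independent uniform points $w_m$ of the cell. The decoder computes $n_m=(w_m-y)\bmod\Lambda$ and accepts $m$ with probability $1_G(n_m)q(n_m)/q_0$. Each trial succeeds with probability $q(G)2^{-2N\eta}(1-t)^N$, so some trial succeeds. The decoder sends the first accepted index, at rate $\log\frac1{1-t}$.

The accepted point is $w=y+n+\lambda_0$, where $\lambda_0\in\Lambda$ is known to the decoder. Given $\Lambda$ and the signals, $n$ has law $q(\cdot|G)$. Up to a vanishing total variation distance, it is thus an independent Gaussian vector. The helper forms
\begin{align*}
w-s=(u+\lambda_0)+z+n
\end{align*}
and decodes $u+\lambda_0$ by (i). It returns a random bin index of this point at a rate equal to the gain. By (ii), the decoder identifies $u$.

\subsection{Time-Sharing}
If $f=0$, use the silent protocol. If $\beta=0$ and $f>0$, then \eqref{eq_f} shows that the forward protocol attains every gain below $f$ within the budget. Assume now that $f,\beta>0$, and put $\ell_0=0.12\log e<0.1732$.

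\begin{claim}
Time-sharing approaches a gain of at least $f-\ell_0$ with forward rate at most $f+\alpha$ and backward rate at most $\beta$.
\end{claim}

Given the claim, mixing in the silent protocol removes the arbitrarily small excess on the links and keeps the gain at most $f$. This proves the theorem.

\begin{proof}
Suppose not. By convex separation, there are nonnegative weights on the gain and the two rates for which the weighted value of the target exceeds that of every protocol. The silent protocol has value zero, so the weight on the gain exceeds that on the forward rate. We may therefore take the weights to be $1+\mu$, $\mu$, and $\lambda$.

Put $c=1-t\in(0,b]$, and subtract $\log(1+\sigma)$ from all values. The two protocols then have values
\begin{align*}
\log(1-c)+\mu\log(c/b)\qquad\text{and}\qquad\log(1-c)+\lambda\log c.
\end{align*}
Let $W$ be the supremum of these values, and put $c_0=b2^{-\alpha-\beta}$. By \eqref{eq_f}, separation gives
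\begin{align}\label{eq_sep}
\log(1-c_0)+\min\{\lambda,\mu\}\log(c_0/b)>W+(1+\mu)\ell_0.
\end{align}

Put $\psi(x)=(1+x)\log(1+x)-x\log x$, so that $\sup_{0<c<1}[\log(1-c)+x\log c]=-\psi(x)$. With $m=\min\{\mu,\sigma\}$, the forward protocol gives
\begin{align*}
W\ge-\psi(m)-m\log b.
\end{align*}
Also $W\ge-\psi(\lambda)$, since the values with $c>b$ are below $\log(1-b)\le W$.

If $\lambda\ge m$, the first bound contradicts \eqref{eq_sep}. If $\lambda<m$, the left side of \eqref{eq_sep} is at most $-\psi(\lambda)-\lambda\log b$. Averaging the two bounds on $W$ with weights $\lambda/m$ and $1-\lambda/m$ then gives
\begin{align}\label{eq_contra}
(1+m)\ell_0<\frac\lambda m\big(\psi(m)-\psi(\lambda)\big).
\end{align}

Next, $\ln(1+w)\le0.81\sqrt w$ for $w>0$. Indeed, $\ln(1+w)/\sqrt w$ is maximal at the unique positive zero $w^*$ of $\frac{2w}{1+w}-\ln(1+w)$, a function that increases on $[0,1]$ and then decreases. This function is positive at $3.9$, so the maximum is $2\sqrt{w^*}/(1+w^*)<2\sqrt{3.9}/4.9<0.81$.

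Thus $\psi'(x)=\log(1+1/x)\le0.81(\log e)/\sqrt x$. With $\zeta=\lambda/m$, the right side of \eqref{eq_contra} is at most
\begin{align*}
1.62\,\zeta(1-\sqrt\zeta)\sqrt m\,\log e\le1.62\cdot\frac4{27}\cdot\frac{1+m}2\log e=(1+m)\ell_0,
\end{align*}
which is a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem_outer}}\label{app_outer}

We need the following inequality, which is proved in Appendix \ref{app_epi}.

\begin{lemma}\label{lem_epi}
Let $X,Y\in\mathbb{R}^n$ have a joint density of the form $f(x)g(y)e^{x\cdot y}$, with finite second moments and finite joint differential entropy. Then
\begin{align*}
2^{-\frac2nI(X;Y)}+(2\pi e)^{-2}\,2^{\frac2n[h(X|Y)+h(Y|X)]}\le1.
\end{align*}
\end{lemma}

{\flushleft(1) \emph{Parameters of a code}}

All signals here are length-$N$ vectors, $x=(x_1,x_2)$, and $T$ is the transcript of the conference. By Fano's inequality, we may take a code with $H(x_i|y_i,T)\le N\eps$, and it suffices to treat the rates $R_i=H(x_i)/N$.

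Let $v_i$ be $\sqrt{\gamma_i}\,x_i$ plus fresh unit Gaussian noise. Put $v=(v_1,v_2)$ and $\phi_i(\gamma_i)=I(x_i;v_i)/N$. Two such observations of $x_i$ are equivalent to one at the sum of their SNRs. Given $v_i$, the mean-square error of $x_i$ is at most $1/(1+\gamma_i)$ per symbol. The Gaussian entropy bound gives
\begin{align}
0\le\phi_i(\gamma')-\phi_i(\gamma)&\le\log\frac{1+\gamma'}{1+\gamma}\qquad(\gamma\le\gamma'),\label{eq_inc}\\
A_i:=\frac1NI(x;y_i|v)&\le\log\Big(1+\frac{\sS_i}{1+\gamma_i}+\frac{\sI_i}{1+\gamma_j}\Big).\label{eq_A}
\end{align}
Since $T$ is a function of $(y_1,y_2)$, we also have
\begin{align}\label{eq_simo}
R_j\le\phi_j(\sS_j+\sI_i)+\eps.
\end{align}

Suppose that user $j$ is split. Define $R_{jc}$ and $\sigma_i$ by
\begin{align}\label{eq_def}
2^{R_{jc}}(1+\sigma_i)=(1+\eps)2^{\phi_j(\sI_i)},\qquad2^{R_{jc}}\sigma_i=\eps2^{\phi_j(\sI_i/\eps)}.
\end{align}
Costa's inequality \cite{Costa} states that the entropy power of a random vector plus independent white Gaussian noise is concave in the noise variance. Hence $a\mapsto a2^{\phi_j(\sI_i/a)}$ is concave. Evaluating it at $a=\eps,1,1/\eps$ gives the first inequality in
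\begin{align}\label{eq_coarse}
\phi_j(\eps\sI_i)\le R_{jc}\le\phi_j(\sI_i)\le R_j.
\end{align}
The second follows from the monotonicity of $\phi_j$. By \eqref{eq_inc}, \eqref{eq_def}, and \eqref{eq_coarse}, $\sigma_i\in[\eps,1/\eps]$. Put
\begin{align*}
\alpha_i=\frac1NI(x_j;T|x_i,y_i),\qquad\beta_i=\frac1NI(y_i;T|x).
\end{align*}

If user $j$ is not split, put $R_{jc}=R_j$ and $\sigma_i=\alpha_i=\beta_i=0$, and use \eqref{eq_inc} and \eqref{eq_simo}. In both cases $R_{jp}:=R_j-R_{jc}\ge0$, $\phi_j(\eps\sI_i)\le R_{jc}$, and
\begin{align}\label{eq_foot}
\phi_j(\sI_i)=R_{jc}+\log(1+\sigma_i)+O(\eps).
\end{align}

We prove \eqref{D1}--\eqref{D4} up to $O(\eps)$. Each of them bounds a sum of some of the four rates by a nonnegative number, so lowering all four rates by $O(\eps)$ then makes them exact.

{\flushleft(2) \emph{Bounds \eqref{D1} and \eqref{D2}}}

Bound \eqref{D1} follows from \eqref{eq_foot} and $\phi_j(\sI_i)\le\log(1+\sI_i)$. Since $y_1,y_2$ are independent given $x$,
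\begin{align*}
N\C_{ji}\ge H(T|y_i)\ge H(T|x_i,y_i)=I(x_j;T|x_i,y_i)+I(y_j;T,y_i|x)\ge N(\alpha_i+\beta_j).
\end{align*}
Thus $E_i\ge0$ and $I(x_i;T|y_i)\le NE_i$. Also $I(x_i;y_i)=I(x;y_i)-N\phi_j(\sI_i)$. For all $\gamma_1,\gamma_2$, it follows that
\begin{align*}
R_i+R_{jc}+\log(1+\sigma_i)\le\phi_i(\gamma_i)+\phi_j(\gamma_j)+A_i+E_i+O(\eps).
\end{align*}

If $k=1$ and user $i$ is not split, then \eqref{D2} follows from \eqref{D1} and $E_i\ge0$. Otherwise take $\gamma_j=l\eps\sI_i$, so that $\phi_j(\gamma_j)\le lR_{jc}$. It remains to choose $\gamma_i$ so that
\begin{align*}
\phi_i(\gamma_i)+A_i\le kR_{ic}+\log(1+\sS_ip_i^k+\sI_ip_j^l)+O(\eps).
\end{align*}
\begin{itemize}
\item If $k=0$, take $\gamma_i=0$ and use $1/\eps\le\eps\sS_i$.
\item If $k=1$, $l=0$, and $\sK_i<\sI_i$, take $\gamma_i=\eps\sI_j$ and use $\sK_i/\eps\le\eps\sI_i$.
\item In the remaining cases, take $\gamma_i=\sI_j/\eps$. Then $A_i\le\log(\eps\sK_i)+O(\eps)$ by separation, and $\phi_i(\gamma_i)=R_{ic}+\log(\sigma_j/\eps)$ by \eqref{eq_def}.
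\end{itemize}

{\flushleft(3) \emph{Dependence left by the conference}}

\begin{claim}\label{cl_dep}
If user $j$ is split and $\gamma_j=\eps\sI_i$, then for every $\gamma_i$,
\begin{align*}
\frac1NI(y_1;y_2|v)\ge\log\frac1{t_i}-O(\eps).
\end{align*}
\end{claim}
\begin{proof}
Write $z_i=z'+z''$, with independent Gaussian parts of variances $\eps$ and $1-\eps$. Put
\begin{align*}
s=h_{ij}x_j+z',\qquad w=s+z''=y_i-h_{ii}x_i,\qquad W=(x_i,v,T).
\end{align*}
Each conferencing symbol depends on one received signal and on earlier symbols. Each value of $T$ therefore corresponds to an event $\{y_1\in B_1,y_2\in B_2\}$. Given $W$, integrate out $x_j$ and $z_j$. The density of $(s,w)$ is then a function of $s$, times a function of $w$, times $\exp(-\|w-s\|^2/(1-\eps))$. Apply Lemma \ref{lem_epi} with $n=2N$ after scaling by $\sqrt{2/(1-\eps)}$, and average over $W$ by Jensen's inequality:
\begin{align}\label{eq_cond}
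2^{-I(s;w|W)/N}+2^{[h(s|w,W)+h(w|s,W)]/N-2h_0}\le1,\qquad h_0=\log(\pi e(1-\eps)).
\end{align}

We bound the three information terms. First,
\begin{align*}
h(s|w)/N=h_0+\log\eps+\phi_j(\sI_i/\eps)-\phi_j(\sI_i).
\end{align*}
Conditioning on $(x_i,v)$ lowers this by at most $I(x_j;v_j|w)/N\le\log(1+\eps)$. Since $T$ is independent of $(s,v)$ given $(x,w)$, further conditioning on $T$ lowers it by at most $\alpha_i$. By \eqref{eq_def},
\begin{align*}
h(s|w,W)/N\ge h_0+\log\frac{\sigma_i}{1+\sigma_i}-\alpha_i.
\end{align*}
The same conditional independence gives $I(w;T|s,x_i,v)\le I(w;T|s,x,v)\le I(w;T|x)$. Hence
\begin{align*}
h(w|s,W)/N\ge h_0-\beta_i.
\end{align*}
It also gives $I(s;w|x_j,W)\le I(s;w,T|x,v)=I(z';z_i)=-N\log(1-\eps)$, so that
\begin{align*}
I(s;w|W)\le I(x_j;y_i|W)-N\log(1-\eps).
\end{align*}
Substituting in \eqref{eq_cond}, we get $I(x_j;y_i|W)\ge N\log((1-\eps)/t_i)$.

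Finally, conditioning on a symbol computed by one receiver cannot increase the mutual information between $y_1$ and $y_2$, given $v$ and the earlier symbols. With Fano's inequality, this yields
\begin{align*}
I(y_1;y_2|v)\ge I(y_1;y_2|v,T)\ge I(x_i,y_i;x_j,y_j|v,T)-2N\eps\ge I(x_j;y_i|W)-2N\eps.
\end{align*}
\end{proof}

{\flushleft(4) \emph{Bound \eqref{D3}}}

There is nothing to prove unless user $i$ is split. If user $j$ is not split, then $t_i=1$, and \eqref{eq_simo}, \eqref{eq_inc}, and \eqref{eq_def} give $R_i\le R_{ic}+\log(\sigma_j\sK_i)+O(\eps)$.

If both users are split, take $\gamma_i=\sI_j/\eps$ and $\gamma_j=\eps\sI_i$. Then
\begin{align*}
I(y_1;y_2|v)\le I(y_i;x_j,y_j|v)&=NA_i+I(x_i;y_j|x_j,v)-I(x_i;y_1,y_2|x_j,v)\\
&\le N\big[\log(\eps\sK_i)-R_i+\phi_i(\gamma_i)+O(\eps)\big].
\end{align*}
By Claim \ref{cl_dep} and \eqref{eq_def}, $R_{ip}\le\log(\sigma_j\sK_it_i)+O(\eps)$.

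{\flushleft(5) \emph{Bound \eqref{D4}}}

Let user 2 be split and user 1 not, and take $\gamma_2=\eps\sI_1$. We have $I(y_1;y_2|v)=N(A_1+A_2)-I(x;y_1,y_2|v)$. Claim \ref{cl_dep} therefore gives
\begin{align}\label{eq_sum}
R_1+R_2\le\phi_1(\gamma_1)+\phi_2(\gamma_2)+A_1+A_2+\log t_1+O(\eps).
\end{align}

If $\sK_1\sK_2>1$, take $\gamma_1=\eps^2\sS_1$. In the second line below, we refine $v_2$ to SNR $\sI_1/\eps$ before using \eqref{eq_A}:
\begin{align*}
\phi_1(\gamma_1)+A_1&\le\log\big(\sS_1+(1+\eps^2\sS_1)(1+1/\eps)\big)=\log\sS_1+O(\eps),\\
\phi_2(\gamma_2)+A_2&\le\phi_2(\sI_1/\eps)+\log\Big(1+\frac1{\eps^2\sK_1}+\eps\sK_2\Big)=R_{2c}+\log(\sS_2p_2)+O(\eps).
\end{align*}

If $\sK_1\sK_2<1$, take $\gamma_1=\sS_1/\eps$. Since $NA_1\le I(x_1;y_1|x_2,v)+I(x_2;y_1|x_1,v)$,
\begin{align*}
\phi_2(\gamma_2)+A_1&\le\log(1+\eps)+\phi_2(\sI_1+\eps\sI_1)=R_{2c}+\log(1+\sigma_1)+O(\eps),\\
\phi_1(\gamma_1)+A_2&\le\log\big(\sI_2+(1+\sS_1/\eps)(1+\sK_2/\eps)\big)=\log\sI_2+O(\eps).
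\end{align*}
In both cases, \eqref{eq_sum} gives \eqref{D4}.

\section{Proof of Lemma \ref{lem_epi}}\label{app_epi}

We use nats. Let $\mcal{P}_n$ be the class of laws in the lemma. Fix $\lambda>0$ and put
\begin{align*}
F(X,Y)=\lambda I(X;Y)-h(X|Y)-h(Y|X)=(\lambda+2)I(X;Y)-h(X)-h(Y).
\end{align*}

{\flushleft(1) \emph{Reduction to $n=1$}}

Split the coordinates as $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. The law of $(X_1,Y_1)$ given $X_2$, and that of $(X_2,Y_2)$ given $Y_1$, almost surely belong to the class. Moreover, $X_1$ and $Y_2$ are independent given $(X_2,Y_1)$. All entropies are finite, and the chain rule gives
\begin{align*}
I(X;Y)&=I(X_1;Y_1|X_2)+I(X_2;Y_2|Y_1)+I(X_2;Y_1),\\
h(X|Y)&=h(X_1|Y_1,X_2)+h(X_2|Y_2,Y_1),\\
h(Y|X)&=h(Y_1|X_1,X_2)+h(Y_2|X_2,Y_1).
\end{align*}
Hence
\begin{align}\label{eq_super}
F(X,Y)\ge F(X_1,Y_1|X_2)+F(X_2,Y_2|Y_1).
\end{align}
By induction, $F\ge n\inf_{\mcal{P}_1}F$ on $\mcal{P}_n$.

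{\flushleft(2) \emph{A minimizer exists}}

For $\delta>0$, put $F_\delta=F+\delta\E[X^2+Y^2]$ on $\mcal{P}_1$. Up to a constant,
\begin{align*}
F_\delta=(\lambda+2)I(X;Y)+D(P_X\|G)+D(P_Y\|G),\qquad G=\mcal{N}(0,1/(2\delta)).
\end{align*}
A minimizing sequence is therefore tight. By lower semicontinuity, the three terms are finite at a weak limit $P$, and their sum is at most its infimum over $\mcal{P}_1$. In particular, $P$ has a density, finite second moments, and finite entropy.

A density has the required product form exactly when the measure $e^{-xy-x'y'}P(dx,dy)P(dx',dy')$ is invariant under exchanging $y$ and $y'$. This invariance passes to weak limits, by testing against continuous functions of compact support. So $P\in\mcal{P}_1$ attains the minimum $m_\delta$ of $F_\delta$.

{\flushleft(3) \emph{Its marginals are Gaussian}}

Translations preserve $\mcal{P}_1$ and $F$. Every member thus satisfies $F_\delta\ge m_\delta+\delta(\E X)^2$. Take independent pairs $(X,Y)$ and $(X',Y')$ with law $P$. For $c^2+s^2=1$, put $X_1=cX+sX'$ and $X_2=-sX+cX'$, and define $Y_1,Y_2$ likewise. The rotated law lies in $\mcal{P}_2$, and \eqref{eq_super} gives
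\begin{align*}
2m_\delta\ge2m_\delta+\delta\,\E\big[\E[X_1|X_2]^2\big].
\end{align*}
Hence $\E[X_1|X_2]=0$. Let $L$ be the logarithmic derivative of the characteristic function of $X$. Then $cL(-s\omega)+sL(c\omega)=0$ for all small $\omega$ and all angles. Thus $L(\omega)/\omega$ is constant near zero, and $X$ is Gaussian. The same argument applies to $Y$.

{\flushleft(4) \emph{It is jointly Gaussian}}

Let $P'$ be the Gaussian law with the same marginals and with the correlation $\varrho\in(0,1)$ that solves $\varrho=(1-\varrho^2)\sqrt{\mathrm{Var}X\,\mathrm{Var}Y}$. Then $P'\in\mcal{P}_1$, so $\ln(dP/dP')=a(x)+b(y)$, with $a,b$ finite almost everywhere.

Let $a_k,b_k$ be $a,b$ clipped to $[-k,k]$. The sum $a_k+b_k$ has the same mean under $P$ and $P'$, and it lies between $0$ and $a+b$. The function $a+b$ is integrable under $P$, and its positive part is integrable under $P'$. Dominated convergence and Fatou's lemma give $D(P\|P')\le-D(P'\|P)$. Hence $P=P'$.

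{\flushleft(5) \emph{Conclusion}}

Under $P'$, $e^{-2I(X;Y)}=1-\varrho^2$ and $\mathrm{Var}(X|Y)\mathrm{Var}(Y|X)=\varrho^2$. Let $A$ and $B$ be the two terms in the lemma for any law in $\mcal{P}_n$. Letting $\delta\to0$ and using step (1), we obtain
\begin{align*}
A^\lambda B\le\max_{0\le w\le1}(1-w)^\lambda w\qquad\text{for all }\lambda>0.
\end{align*}
Since $B>0$, letting $\lambda\to\infty$ excludes $A=1$. For $\lambda=A/(1-A)$, the maximum is attained at $w=1-A$. This gives $B\le1-A$.

\end{document}
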